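# ONE-PASS HEURISTICS FOR BIN PACKING WITH A COLOR CONSTRAINT AND THE CATALAN NUMBERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In bin packing with a color constraint, every item is a set of colors, and the items in one bin may use at most $b$ colors together. We ask how well the items can be packed one at a time, irrevocably, when the total number of colors and the running time are unrestricted. We prove that the best worst-case ratio is $(1+o(1))\binom{b}{\lfloor b/2\rfloor}/(\lfloor b/2\rfloor+1)$ as $b\to\infty$. For even $b$, the main term is a Catalan number. The lower bound holds for randomized algorithms, even on independent uniformly distributed items of equal cardinality. The upper bound is achieved by a deterministic algorithm on all inputs. We also find the worst-case ratio of First Fit Decreasing up to an additive term $b/2$. It exceeds the best online ratio by a factor asymptotic to $b/4$.

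**Keywords:** Bin Packing, Color Constraint, Online Algorithm, First Fit Decreasing, Catalan Numbers.

**MSC:** 90C27, 68W27, 05D05.

## 1. INTRODUCTION

Classical bin packing is well served by one-pass rules. First Fit places each item without looking at the later ones and has asymptotic ratio $1.7$. Sorting the items first improves this to $11/9$ [6]. In the bin packing problem with a color constraint (BPC), an item is a set of colors, and the capacity $b$ bounds the size of the union of the items in a bin. This constraint appears in package printing [12], in placing virtual machines with shared memory pages [16], and in pagination [5].

Kochetov and Kondakov [7] compare four heuristics for the BPC problem. Three of them rely on a pricing problem over many items at once. The fourth is First Fit Decreasing (FFD), which sorts the items by cardinality and packs them in one pass. It is by far the fastest, but in their experiments it uses 45–51% more bins than the optimum. Is the First Fit rule to blame, or is every one-pass rule weak? Which one-pass rule is the best? We answer these questions for the worst-case ratio.

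The closest earlier result is due to Grange, Kacem, and Martin [5], who show that rules of the First Fit type have no constant guarantee. Online heuristics for virtual machines with shared pages are studied in [14]. The online class-constrained and colored problems [2, 15] give each item a single color and have different constraints. If all $m$ colors are known in advance, the online set cover algorithm of Alon et al. [1] gives a ratio polynomial in $b$ and $\log m$, which is unbounded for fixed $b$. We know of no earlier lower bound exponential in $b$ that applies to all online algorithms.

Put $D=\binom{b}{\lfloor b/2\rfloor}$. We show that the ratio of FFD is asymptotic to $D/2$, and that the best online ratio, with no restriction on the number of colors or on the running time, is asymptotic to $D/(\lfloor b/2\rfloor+1)$. Our algorithm uses a dichotomy. If a large subset of an item has occurred often, the item can join a bin of items that share this subset, and it adds only one or two colors there. If the subset is rare, it points to few earlier items, and their colors can be used to predict a part of an optimal bin.

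Section 2 fixes the notation, and Section 3 analyzes FFD. The lower bound is proved in Section 4. Section 5 describes the prediction procedure, and Section 6 presents the algorithm and its analysis. Section 7 treats a bounded number of colors. Section 8 lists open questions.

## 2. MATHEMATICAL MODEL

We use the following notation:

$b\ge 4$ is the bin capacity;

$\sigma=(K_1,\dots,K_n)$ is the list of items, each a set of colors with $1\le |K_i|\le b$;

$OPT=OPT(\sigma)$ is the least number of bins in a feasible packing;

$A(\sigma)$ is the number of bins used by an algorithm $A$.

The *color set* of a bin is the union of its items. An *online* algorithm assigns $K_i$ to a bin before it sees $K_{i+1}$ and never moves an item. The *asymptotic ratio* of $A$ is the infimum of all $R$ such that

$$\mathbb E\,A(\sigma)\le R\cdot OPT(\sigma)+c\quad\text{for all }\sigma, \tag{1}$$

where $c$ may depend on $b$ but not on $\sigma$. The expectation is over the random choices of $A$. The *absolute ratio* is defined with $c=0$, so it is at least the asymptotic ratio.

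For $1\le k\le b$ we put

$$L_k=\frac{1}{b-k+1}\binom bk=\frac1{b+1}\binom{b+1}{k},\qquad L=\max_k L_k=L_{\lceil b/2\rceil}=\frac{D}{\lfloor b/2\rfloor+1}.$$

For $b=2t$, the value $L$ is the Catalan number $\frac1{t+1}\binom{2t}{t}$. Stirling's formula gives $L\sim\sqrt{8/\pi}\;2^b/b^{3/2}$. The symbol $\log$ denotes the binary logarithm, and all implied constants are absolute.

We need three known tools.

- *Bounded differences* [10]. Let $X$ be a function of independent variables, and suppose that changing the $i$-th variable changes $X$ by at most $c_i$. Then $\Pr(|X-\mathbb EX|>u)\le 2\exp(-2u^2/\sum_i c_i^2)$.

- *Pippenger's covering theorem* (see [3, 13]). For every $r\ge2$ and $\varepsilon>0$ there are $\gamma>0$ and $d_0$ with the following property. Suppose that $d\ge d_0$, all degrees of an $r$-uniform hypergraph on $v$ vertices lie in $[(1-\gamma)d,(1+\gamma)d]$, and any two vertices share at most $\gamma d$ edges. Then at most $(1+\varepsilon)v/r$ edges suffice to cover all vertices.

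- *Lovász's bound* [8]. If all edges of a hypergraph have at most $r$ vertices, then the least number of edges covering the vertices is at most $1+\ln r$ times the value of any fractional cover.

## 3. WORST CASE OF THE FFD HEURISTIC

FFD sorts the items by nonincreasing cardinality, keeping ties in input order, and then applies First Fit. Following [7], we call an instance *regular* if all items have the same cardinality and all colors occur in equally many items.

**Theorem 1.** *The asymptotic and absolute ratios of FFD lie between $D/2$ and $(D+b)/2$. The lower bound holds on regular instances.*

*Proof.* Call an item *fresh* if it is not contained in an earlier item of the sorted list. The fresh items of an optimal bin form an antichain. By Sperner's theorem [9], there are at most $D\cdot OPT$ fresh items. The first item of every FFD bin is fresh, since otherwise it would fit into an existing bin.

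Call an FFD bin *plain* as long as its color set equals its first item. The first items of two plain bins lie in different optimal bins, since otherwise the later one would have fitted into the earlier bin. So at most $OPT$ bins are plain at any moment.

Suppose that bin $i$ ceases to be plain by receiving an item $K$ that is not fresh. Let $K\subseteq K^*$, where $K^*$ is an earlier item lying in bin $j$. The item $K$ fits into bin $j$ and adds a color to bin $i$, so $j>i$. Thus bin $i$ rejected $K^*$ and later, with the same color set, accepted $K$. Hence $|K^*|>|K|$, and bin $i$ was plain just before the first item of cardinality $|K|$ was packed.

There are at most $b-1$ such moments. Counting also the bins that are plain at the end, we see that all but $b\cdot OPT$ bins contain two fresh items. Therefore $2\,FFD(\sigma)-b\cdot OPT\le D\cdot OPT$.

For the lower bound, we construct $q$ sets of $b$ colors, each containing $D$ items. We match the items in pairs so that the union of each pair has exactly $b$ colors and contains no third item. When the pairs are listed consecutively, FFD uses $qD/2$ bins, while $OPT\le q$. Copies on disjoint colors then give the asymptotic bound.

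For $b=2t$, take all $t$-subsets of two disjoint $b$-sets, and match those of the first set with those of the second. This is essentially the example of [5].

For $b=2t+1\ge5$, let the colors be the edges of the complete graph on $b+1$ vertices. Let $B_v$ be the set of edges at a vertex $v$. The items are all $(t+1)$-subsets of the sets $B_v$. Since $t+1$ and $b$ are coprime, the cyclic shifts of $B_v$ act freely on its items. Mark one color in one item of each orbit, and transfer the mark by the shifts. Then each color of $B_v$ is marked in exactly $D/b$ items of $B_v$.

For each edge $uv$, match the items of $B_u$ marked $uv$ with the items of $B_v$ marked $uv$. The union of a pair has $b$ colors. It meets $B_u$ and $B_v$ exactly in the two matched items, and meets any other $B_w$ in at most $2<t+1$ colors. So it contains no third item. Both constructions are regular. □

## 4. LOWER BOUND FOR ONLINE ALGORITHMS

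We use random items over many colors. An online bin will rarely contain a future item, whereas an offline algorithm can select bins that match the sample. The same principle underlies lower bounds for stochastic set cover [4]. Here we must also account for bins whose colors are chosen gradually.

Fix $1\le k<b$, $\lambda>0$, and a set of $m\ge b$ colors. Put $r=\binom bk$ and $Q=\binom mk$. Let $n$ be a Poisson variable with mean $\lambda Q$, and let $\sigma$ consist of $n$ independent uniformly distributed $k$-sets of colors.

**Lemma 2.** *Every online algorithm, even a randomized one that knows $m$, $n$, and the distribution, satisfies*

$$\mathbb E\,A(\sigma)\ge \frac{\lambda Q\,(1-\lambda r/2)}{b-k+1}.$$

*Proof.* Call an item *lucky* if, on arrival, it is contained in the color set of some bin. At most $i-1$ bins are nonempty when $K_i$ arrives. So, given $n$ and the past, $K_i$ is lucky with probability at most $(i-1)r/Q$. The expected number of lucky items is at most $r\,\mathbb E[n(n-1)]/(2Q)=r\lambda^2Q/2$.

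The first item of a bin brings $k$ colors, and every later unlucky item brings at least one more. Hence a bin holds at most $b-k+1$ unlucky items. □

Let $G$ be the set of distinct items of $\sigma$. The $k$-sets belong to $G$ independently, each with probability $p=1-e^{-\lambda}\le\lambda$. Call a $b$-set *complete* if all its $k$-subsets belong to $G$. The complete sets define an $r$-uniform hypergraph $\mathcal H$ with vertex set $G$. Every cover of $G$ by edges of $\mathcal H$ gives a packing of $\sigma$. Put $W=\binom{m-k}{b-k}$ and $d=p^{r-1}W$.

**Lemma 3.** *Any two vertices of $\mathcal H$ share at most $Wb/m$ edges. For $\gamma>0$, all degrees of $\mathcal H$ lie in $[(1-\gamma)d,(1+\gamma)d]$, except with probability at most*

$$f=2Q\exp\Big(-\frac{2\gamma^2p^{2r}m}{rb}\Big). \tag{2}$$

*Proof.* Fix a $k$-set $K$. For a $k$-set $K'\ne K$, let $c_{K'}$ be the number of $b$-sets containing $K\cup K'$. Then

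$$c_{K'}\le W\,\frac{b-k}{m-k}\le \frac{Wb}{m},\qquad \sum_{K'\neq K}c_{K'}=(r-1)W.$$

This proves the first claim and gives $\sum c_{K'}^2\le rbW^2/m$.

Let $X_K$ count the $b$-sets that contain $K$ and have all their other $k$-subsets in $G$. Its mean is $d$, and it equals the degree of $K$ when $K\in G$. Changing whether $K'$ belongs to $G$ changes $X_K$ by at most $c_{K'}$. The bounded differences inequality and a union bound over $K$ give (2). □

**Theorem 4.** *Let $1\le k<b$. Every randomized online algorithm has asymptotic ratio at least $L_k$ on inputs whose items all have $k$ colors. In particular, its asymptotic ratio on general inputs is at least $L$.*

*Proof.* Fix $\varepsilon,\lambda>0$, take $\gamma$ from Pippenger's theorem, and let $m\to\infty$. Then $d\to\infty$, $Wb/m=o(d)$, and $f\to0$. For large $m$, we therefore have $OPT\le(1+\varepsilon)|G|/r$ with probability at least $1-f$. Since $OPT\le Q$ always holds,

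$$\mathbb E\,OPT\le(1+\varepsilon)\lambda Q/r+fQ.$$

Average (1) over $\sigma$, apply Lemma 2, divide by $Q$, and pass to the limit. We obtain $R\ge(1-\lambda r/2)L_k/(1+\varepsilon)$. Now let $\lambda$ and $\varepsilon$ tend to zero. □

Sorting by cardinality, with ties in input order, does not change these inputs. So Theorem 4 also covers every heuristic that sorts as FFD does and then applies any online rule. For the capacity $b=30$ used in [7], the bound is $L=9\,694\,845$.

## 5. BIN RESERVATION PROCEDURE

To *reserve* a set $U$ of at most $b$ colors is to create a bin that accepts only items contained in $U$. A set of at most $b$ colors is *exposed* if it lies in no reserved set. The procedure below adapts the multiplicative weights and the exponential potential of Alon et al. [1]. Its guarantee does not depend on the total number of colors.

The parameters are $M\ge1$ and $0<\eta\le1/(2b)$. Every set $U$ of at most $b$ colors has a weight $x_U$, initially zero. We put $\theta=2^{b+1}$ and

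$$y(S)=\sum_{U\supseteq S}x_U,\qquad \Phi(U)=\sum_{S\subseteq U,\ S\text{ exposed}}\big(\theta^{y(S)}-1\big).$$

A call receives an exposed item $K$ and a list $\mathcal U$ of at most $M$ distinct sets. Each listed set contains $K$ and has at most $b$ colors.

**Procedure Update$(K,\mathcal U)$**

1. For every $U\in\mathcal U$, increase $x_U$ by $\delta_U=\eta\,(x_U+1/M)$.
2. While some set $U$ with $|U|\le b$ has $\Phi(U)\ge2^b$, reserve such a set.

In Step 2 it suffices to inspect sets of colors that have occurred in the lists, since any $S$ with another color has $y(S)=0$.

**Lemma 5.** *In $N$ calls, the procedure reserves at most $8\eta bN$ sets. Any fixed set occurs in the lists of at most $P=1+2\eta^{-1}\ln(M+1)$ calls.*

*Proof.* Let $\Psi=\sum_{S\text{ exposed}}(\theta^{y(S)}-1)$. This sum is initially zero, is always nonnegative, and has finitely many nonzero terms. Each reservation lowers $\Psi$ by at least $2^b$, so Step 2 terminates. Before each call we have $\Phi(U)<2^b$, and hence

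$$\sum_{S\subseteq U,\ S\text{ exposed}}\theta^{y(S)}<\theta\qquad\text{for all }U\text{ with }|U|\le b. \tag{3}$$

Taking $U=K$ gives $y(K)<1$. Therefore $\sum_{U\in\mathcal U}\delta_U\le\eta(y(K)+1)\le2\eta$.

Since $\ln\theta\le b$, Step 1 raises $y(S)\ln\theta$ by at most $2\eta b\le1$. We have $e^z-1\le2z$ for $z\in[0,1]$. By (3), Step 1 increases $\Psi$ by at most

$$2b\sum_{U\in\mathcal U}\delta_U\sum_{S\subseteq U,\ S\text{ exposed}}\theta^{y(S)}\le 4\eta b\,\theta=8\eta b\cdot2^b,$$

where $y$ is evaluated before the step. This proves the first claim.

After $U$ has occurred in $j$ lists, its weight is $((1+\eta)^j-1)/M$. If it occurs again, with an item $K$, then $x_U\le y(K)<1$ before that call. Thus $j<\ln(M+1)/\ln(1+\eta)\le2\eta^{-1}\ln(M+1)$. □

## 6. SUNFLOWER FIT HEURISTIC

We set $\eta=b^{-3}$ and $M=16^{b^2}$. Then $\ln(M+1)\le 3b^2$, so $P\le7b^5$.

The algorithm declares every item *free* or *paid*. At a given moment, a set of colors is *heavy* if it is contained in at least $4^b$ of the paid items already packed. Otherwise it is *light*. A heavy set stays heavy, and all its subsets are heavy.

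A *sunflower bin* of class $(T,j)$ takes paid items that consist of $T$ and $j$ further colors. It is *active* until it holds $\lfloor(b-|T|)/j\rfloor$ paid items. This limit keeps it within the capacity.

**Sunflower Fit (SF).** Process each item $K$ as follows.

1. If $K$ lies in a reserved set or in the color set of a bin, put it into the corresponding bin, declare it free, and go to the next item. Otherwise declare it paid.
2. Let $\Gamma(K)$ be the union of $K'\setminus K$ over all earlier paid items $K'$ for which $K\cap K'$ is light. Call Update$(K,\mathcal U(K))$ with
$$\mathcal U(K)=\{U:\ K\subseteq U\subseteq K\cup\Gamma(K),\ |U|\le b\}.$$
3. Look for a heavy set $T\subset K$ with $|K\setminus T|=j$, first for $j=1$ and then for $j=2$. If one is found, put $K$ into the active bin of class $(T,j)$, opening one if none exists.
4. If no such set is found, open a new *private* bin for $K$.

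The call in Step 2 is legal. Indeed, $K$ is exposed by Step 1. Each of its at most $2^b$ light subsets lies in fewer than $4^b$ earlier paid items. So $|\Gamma(K)|\le b\,8^b$ and $|\mathcal U(K)|\le(b\,8^b+1)^b\le M$.

A paid item with $k$ colors receives the *charge* $j/(b-k+1)$ if it is packed in Step 3, and the charge $1$ if it is packed in Step 4. No charge exceeds 2. Let $N$ be the number of paid items.

**Lemma 6.** *We have $N\le2^b\,OPT$ and*

$$SF(\sigma)\le 8N/b^2+4\,OPT+C,$$

*where $C$ is the total charge of the paid items that are light at the end of the run.*

*Proof.* By Step 1, the paid items are distinct sets. So an optimal bin holds at most $2^b$ of them. Each has at most $2^b$ subsets. Hence at most $2^bN/4^b\le OPT$ sets ever become heavy. It follows that at most $2\,OPT$ sunflower bins are active at the end, and that the paid items which become heavy have total charge at most $2\,OPT$.

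An inactive sunflower bin whose paid items have $k$ colors holds $\lfloor(b-k+j)/j\rfloor\ge(b-k+1)/j$ of them. Their total charge is at least 1. A private bin also carries charge 1. Finally, Lemma 5 bounds the number of reserved bins by $8N/b^2$. □

Fix one bin of an optimal packing. Let $B$ be its color set, padded to exactly $b$ colors. Let $\mathcal A$ be the set of its paid items that are light at the end. Given an integer $s\ge1$, call $K\in\mathcal A$ *rich* if $|\Gamma(K)\cap B|\ge s$. Call it *ordinary* if it is not rich and $|K|\ge2$. Rich items will be few by Lemma 5. The next lemma handles the ordinary ones. Its second part uses Lubell's random chain argument [9], applied to edges of the cube as in O'Neil's bound [11].

**Lemma 7.** *The total charge of the ordinary items is at most*

$$\max_kL_k+(s^2+5s)\sum_k\frac{L_k}{b-k+2}, \tag{4}$$

*where $k$ ranges over the cardinalities that occur in the input.*

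*Proof.* Fix $T\subseteq B$ and $j\ge1$. We claim that

$$\#\{K\text{ ordinary}:\ T\subseteq K,\ |K\setminus T|=j,\ T\text{ is light when }K\text{ arrives}\}\le\binom{s+j-1}{j}. \tag{5}$$

Let $K^*$ be the last item counted, and let $K$ be an earlier one. The set $K\cap K^*$ contains $T$, so it is light when $K^*$ arrives. Hence $K\setminus K^*\subseteq\Gamma(K^*)\cap B$. Thus all the sets $K\setminus T$ are distinct $j$-subsets of $(K^*\setminus T)\cup(\Gamma(K^*)\cap B)$. This set has at most $j+s-1$ colors, which proves (5).

A *facet* of $K$ is a subset obtained by deleting one color. Let $h(K)$ and $\ell(K)$ be the numbers of its facets that are heavy and light, respectively, when $K$ arrives. For $|K|=k$ we have $h(K)+\ell(K)=k$. Also $h(K)=0$ if Step 3 uses $j=2$. So an item packed in Step 3 has charge at most

$$\frac{h(K)}{k(b-k+1)}+\frac{2\ell(K)}{k(b-k+1)}. \tag{6}$$

Consider the pairs $(T,K)$ in which $K$ is ordinary and $T$ is a facet counted by $h(K)$. At the end of the run, $T$ is heavy and $K$ is light. Since subsets of heavy sets are heavy, a maximal chain of subsets of $B$ contains at most one such pair. A uniformly random maximal chain contains a given pair with $|K|=k$ with probability $1/\big(k\binom bk\big)$. Therefore

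$$\sum_{K\text{ ordinary}}\frac{h(K)}{|K|\binom b{|K|}}\le1.$$

Multiplying the summand for $K$ by $L_{|K|}$ gives the first term of (6). These terms thus add up to at most $\max_kL_k$.

Now fix $k\ge 2$. By (5) with $j=1$, the second terms of (6), over the ordinary items with $k$ colors, add up to at most

$$\frac{2s\binom b{k-1}}{k(b-k+1)}=\frac{2sL_k}{b-k+1}\le\frac{4sL_k}{b-k+2}.$$

Finally, if an ordinary item with $k$ colors is packed in Step 4, then all its $\binom k2$ subsets of size $k-2$ are light when it arrives. By (5) with $j=2$, the number of these items is at most

$$\binom{s+1}2\binom b{k-2}\Big/\binom k2=\frac{s(s+1)L_k}{b-k+2}.$$

Adding the three estimates gives (4). □

**Theorem 8.** *For every input,*

$$SF(\sigma)\le\Big(L+O\Big(\frac{2^b\log^2b}{b^2}\Big)\Big)\,OPT(\sigma).$$

*Proof.* Take $s=\lceil7\log b\rceil$. The list of a rich item contains at least $2^s\ge b^7$ subsets of $B$. By Lemma 5, each subset of $B$ occurs in at most $7b^5$ lists. So $\mathcal A$ contains at most $7\cdot2^b/b^2$ rich items. It also contains at most $b$ items with one color, each of charge at most 1.

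For the ordinary items we apply Lemma 7 and the estimate

$$\sum_{k=1}^b\frac{L_k}{b-k+2}=\frac1{(b+1)(b+2)}\sum_{k=1}^b\binom{b+2}k\le\frac{4\cdot2^b}{b^2}.$$

Summing over the optimal bins and using Lemma 6, we get

$$SF(\sigma)\le\Big(L+(4s^2+20s+22)\frac{2^b}{b^2}+b+4\Big)OPT(\sigma).\qquad\square$$

**Corollary 9.** *If the number of colors is unrestricted, the best online ratio for the BPC problem is*

$$\Big(1+O\Big(\frac{\log^2b}{\sqrt b}\Big)\Big)\frac1{\lfloor b/2\rfloor+1}\binom b{\lfloor b/2\rfloor}.$$

*This holds for deterministic and randomized algorithms, and for absolute and asymptotic ratios. The ratio of FFD is $(1+o(1))\,b/4$ times as large.*

*Proof.* Combine Theorems 1, 4, and 8 with $L=\Theta(2^b/b^{3/2})$. □

The same algorithm is also asymptotically optimal for most fixed item cardinalities.

**Corollary 10.** *Let $k=k(b)$ satisfy $k/(\sqrt b\log b)\to\infty$ and $(b-k)/\log^2b\to\infty$. On inputs whose items all have $k$ colors, the best online ratio is $(1+o(1))L_k$, and SF achieves this bound.*

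*Proof.* Theorem 4 gives the lower bound. For large $b$ we have $2\le k<b$, so $L_k\ge b/2$. Also $N\le\binom bk OPT\le bL_k\,OPT$. The first two terms in Lemma 6 therefore add up to at most $(16L_k/b)\,OPT$.

Put $t=\lceil7\log b\rceil$ and $s=\lceil2tb/k\rceil$. The list of a rich item contains at least $\binom st\ge(2b/k)^t$ subsets of $B$ of size $k+t$. There are $\binom b{k+t}\le\binom bk(b/k)^t$ such subsets in all. By Lemma 5, $\mathcal A$ contains at most $7b^5\,2^{-t}\binom bk\le7L_k/b$ rich items. Lemma 7 now bounds the absolute ratio by

$$L_k\Big(1+\frac{30}b+\frac{s^2+5s}{b-k+2}\Big)=L_k\Big(1+O\Big(\frac{b^2\log^2b}{k^2(b-k)}\Big)\Big).$$

The assumptions on $k$ make the error term tend to zero. □

## 7. BOUNDED NUMBER OF COLORS

The inputs of Theorem 4 use very many colors. We now show that a ratio exponential in $b$ appears when the number of colors becomes doubly exponential in $b$, and not before. The bound $O(b^2\log m)$ below is a direct use of the online set cover technique [1]. It is included for comparison.

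**Theorem 11.** *Suppose that all colors come from a known set of size $m\ge2b$. The best absolute ratio of an online algorithm, deterministic or randomized, is*

$$\Omega\Big(\min\Big\{\frac{2^b}{b^{5/2}},\ \frac{\log m}{(\log\log m)^3}\Big\}\Big)\qquad\text{and}\qquad O\Big(\min\Big\{\frac{2^b}{b^{3/2}},\ b^2\log m\Big\}\Big).$$

*Proof.* The first upper bound follows from Theorem 8. For the second, take $\eta=1/(2b)$ and $M=m^b$. Put an item into a reserved bin whenever it lies in a reserved set. Otherwise give it a new bin and call Update with the list of all $b$-sets containing it. The padded color set of an optimal bin is listed in every call made for one of its items. By Lemma 5, there are at most $P\cdot OPT$ calls and at most $5P\cdot OPT$ bins, where $P=O(b^2\log m)$.

For the lower bound, apply Section 4 with a capacity $a$ in place of $b$, where $4\le a\le b$. Choose

$$k=\lceil a/2\rceil,\qquad r=\binom ak,\qquad\lambda=1/r,\qquad\gamma=1/2,$$

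and use $m_a=(2r)^{3r}$ colors. We have $p\ge1/(2r)$, $r\ge\max\{a,6\}$, and $Q\le m_a^{\,r}$. So (2) gives

$$f\le2\exp\Big(3r^2\ln(2r)-\frac{(2r)^r}{2r^2}\Big)\le r^{-2}.$$

Suppose that all degrees of $\mathcal H$ lie in $[d/2,3d/2]$. Giving weight $2/d$ to each edge yields a fractional cover of value at most $3|G|/r$. By Lovász's bound,

$$\mathbb E\,OPT\le3(1+\ln r)\frac{\lambda Q}r+fQ\le\frac{4a\lambda Q}r.$$

Lemma 2 gives $\mathbb E\,A(\sigma)\ge\lambda Q/(2a)$. Hence the absolute ratio is at least $r/(8a^2)=\Omega(2^a/a^{5/2})$.

Adding the same $b-a$ new colors to every item gives an equivalent instance with capacity $b$. It has at most $m$ colors if $m_a\le m/2$. Take the largest $a\le b$ with this property. If $a=b$, we obtain the first term of the minimum. If $a<b$, then $m_a\le m/2<m_{a+1}$. In that case $\log m=\Theta(2^a\sqrt a)$, which gives the second term. If no $a\ge4$ qualifies, then $m$ is bounded by an absolute constant and the claim is trivial. □

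## 8. CONCLUSIONS

In the worst case, the weakness of FFD for the BPC problem has two sources. The First Fit rule costs a factor of about $b/4$, which Sunflower Fit removes. The remaining factor, a Catalan number for even $b$, is paid by every online rule when the number of colors is unrestricted, with or without sorting by cardinality. In contrast, repeatedly filling one bin with as many distinct unpacked items as possible has ratio at most $1+b\ln2$ [8]. So heuristics that solve the pricing problem exactly can be exponentially better than any one-pass rule.

Sunflower Fit is not a practical method, since its lists may contain $2^{\Theta(b^2)}$ sets. We do not know whether its ratio can be achieved in time polynomial in both $n$ and $b$. Other open problems are to find the second-order term in Corollary 9, to extend Corollary 10 to items with few colors, and to close the gap in Theorem 11.
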